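# How Many Markov Chains Give the Markovian Incremental Subgradient Algorithm a Deterministic Error Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markovian incremental subgradient algorithm averages the steps taken along $M$ Markov chains with a common transition matrix $P$. We ask whether these chains can be coupled, each keeping its exact law, so that their total numbers of visits to the agents stay forever within a fixed distance of the intended values. For irreducible $P$, the answer is governed by a number $\alpha(P)$ defined through Perron roots. Such a coupling exists if $M>1+\alpha(P)$ and does not exist if $M<1+\alpha(P)$. Above the threshold, the algorithm with constant stepsize $\lambda$ has error $O(\lambda\ln(1/\lambda))$ at every late iteration, with probability one. Below it, there is a problem on which, under every coupling, the error exceeds a level independent of $\lambda$ infinitely often. Periodic chains, several recurrent classes and transient states are covered.

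**keywords:** incremental subgradient method, Markov chains, coupling, joint mixability, discrepancy.

## 1 Introduction

Incremental subgradient methods minimize a sum of convex functions by processing a few summands at a time. The guarantees of the cyclic method [2] are deterministic, because every stretch of iterations uses all summands almost equally often. When the summands belong to the agents of a network, it is convenient to let a Markov chain choose the route [3–6]. This property is then lost. From time to time the chain favors some agents over a long stretch, and the iterates are drawn away from the solution.

Massambone, Costa and Helou [1] proposed the Markovian Incremental Stochastic Subgradient Algorithm (MISSA), which averages the steps of $M$ chains with a common, arbitrary transition matrix. The summands are weighted by the Cesàro limits of the chains. For a constant stepsize $\lambda$ and exact subgradients, they state a bound of order $\lambda\ln(1/\lambda)$ on the *lower limit* of the *expected* error.

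The weights in MISSA depend only on the law of each chain, so the joint law is left to the user. Can it be chosen so that, whenever one chain misbehaves, the others make up for it? Each route would still be an exact Markov chain, while the algorithm would be as reliable as the cyclic method. We show that this is possible, and we determine how many chains it takes.

Several lines of work are related. Rotor walks [7] have bounded discrepancy, but they give up the Markov law. Antithetic and repelling chains [8–10] keep the law and reduce variance by coordinating each step. For almost every transition matrix, no stepwise scheme has bounded discrepancy (Remark 1). As in some avoidance couplings [11], our chains are Markov only with respect to their own pasts.

The best general bound we know of comes from strong approximation [12, 13]. Attaching $M\ge2$ copies of an irreducible chain to Brownian motions that sum to zero gives discrepancy $O(\ln k)$ at time $k$, almost surely. We prove that this logarithm can be removed above the threshold and cannot be improved below it.

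The static problem of coupling random variables so that their sum is constant is known as joint mixability [14]. Balancing one extreme value against many moderate ones is a standard device there. Our lower bound is in the spirit of the Erdős–Rényi law [15].

Our contributions are: (a) a coupling with bounded discrepancy for every number of chains above the threshold; (b) a matching impossibility theorem for all couplings; and (c) the resulting dichotomy for MISSA on nonsmooth convex problems, with constant and diminishing stepsizes. The only case left undecided is exact equality with the threshold.

Section 2 formulates the problem and describes the coupling. Section 3 contains the theorems and their proofs. Section 4 evaluates the threshold in examples, and Section 5 concludes. Two preliminary lemmas are proved in the Appendix.

## 2 Proposed Coupling

### 2.1 Problem formulation

Let $P$ be a stochastic matrix on $\mathcal I=\{1,\dots,m\}$. Denote its recurrent classes by $\mathcal R_v$, their transition matrices by $P_v$, and their stationary distributions, extended by zero, by $\pi^v$. For $\ell=1,\dots,M$, let $s_\ell(\cdot)$ be a Markov chain with matrix $P$ and a prescribed initial distribution. A *coupling* is any joint law of these $M$ processes.

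Let $M_v$ be the expected number of chains that end in $\mathcal R_v$. It does not depend on the coupling. The average of the Cesàro limit distributions of the chains is
$$\omega=\frac1M\sum_vM_v\pi^v .$$
The goal is to minimize $f=\sum_i\omega_if_i$ over a set $\mathbf X$. We denote the optimal value by $f^*$ and the optimal set by $\mathbf X^*$. To isolate the effect of the routes, we consider MISSA with exact subgradients:
$$x^{k+1}=\mathcal P_{\mathbf X}\Big(x^k-\frac{\lambda_k}M\sum_{\ell=1}^M g_\ell^k\Big),\qquad g^k_\ell\in\partial f_{s_\ell(k+1)}(x^k),\quad x^0\in\mathbf X. \tag{1}$$

With $e_i$ the coordinate vectors of $\mathbb R^m$, the *discrepancy* is
$$D_k=\sum_{r=1}^k\Big(\frac1M\sum_{\ell=1}^Me_{s_\ell(r)}-\omega\Big).$$
Let $\tau$ be the first time at which all chains are in recurrent states. It is finite almost surely, and it is zero if there are no transient states. We call a coupling *balanced* if, for some constant $\Delta$,
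$$\|D_k-D_\tau\|\le\Delta\quad\text{for all }k\ge\tau,\text{ with probability }1.$$

For an irreducible matrix $P$ with stationary distribution $\pi$, define
$$\Lambda(\theta)=\ln\rho\Big(\big[P_{ij}e^{\theta_j-\theta\cdot\pi}\big]_{i,j}\Big),\qquad \alpha(P)=\inf\{t\ge0:\ \Lambda(\theta)\le\Lambda(-t\theta)\text{ for all }\theta\}, \tag{2}$$
where $\rho$ is the spectral radius. The number $\alpha(P)$ measures the asymmetry of the large deviations of the visit frequencies. By Lemma 4, $\alpha(P)=0$ if $P$ is a deterministic cycle, and $1\le\alpha(P)<\infty$ otherwise.

### 2.2 Algorithm description

We describe the coupling for irreducible $P$. In general it is applied within each recurrent class.

Let $h(i)$ be the $i$th row of $Z=(I-P+\mathbf 1\pi^T)^{-1}$, and let $\bar h(i)=\sum_jP_{ij}h(j)$. Then $h(i)-\bar h(i)=e_i-\pi$. For a path $w=(w_0,\dots,w_n)$, put
$$W_n(w)=\sum_{r=1}^n\big(h(w_r)-\bar h(w_{r-1})\big)=\sum_{r=1}^n(e_{w_r}-\pi)+\bar h(w_n)-\bar h(w_0). \tag{3}$$
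Under the law $\mathbb P_i$ of the chain started at $i$, this is a martingale with bounded increments. It differs from the centered visit counts by a bounded amount.

Suppose $P$ is not a cycle. We identify the span of the possible increments with $\mathbb R^d$ in such a way that $W_n/\sqrt n$ is asymptotically standard normal (Lemma 4). We express $\Lambda$ in the dual coordinates, which does not change $\alpha(P)$. Let $B_c$ be the closed ball of radius $c$ about the origin of $\mathbb R^d$.

The routes are drawn in blocks of a fixed length $n$. Each chain carries an *offset* $b\in B_c$. From state $i$, its next block has law
$$\mathbb P_i^b=(1+b\cdot\psi_i)\,\mathbb P_i, \tag{4}$$
where $\psi_i$ is a function of the block with $\mathbb E_i\psi_i=0$.

> **Algorithm 1 (balanced routes).** Set $b_1=\dots=b_M=0$ and repeat:
>
> 1. Let $i_\ell$ be the current state of chain $\ell$. Draw $M$ pairs $(w_\ell,b'_\ell)$ jointly, so that the $\ell$th pair has law $\mathbb P_{i_\ell}^{b_\ell}\otimes\mathrm{Unif}(B_c)$ and
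> $$\sum_{\ell=1}^M\Big(\frac{W_n(w_\ell)}{\sqrt n}+b'_\ell-b_\ell\Big)=0. \tag{5}$$
> 2. Move chain $\ell$ along $w_\ell$ and replace $b_\ell$ by $b'_\ell$.

Together, the offsets record the accumulated imbalance. Each offset alone is independent of the past of its own chain, so that chain sees no bias. The main task is to show that Step 1 can be carried out.

## 3 Convergence analysis

### 3.1 Assumptions

*Notation.* Norms of vectors are Euclidean, $\varphi$ is the standard normal density on $\mathbb R^d$, and $\Pi=\{(x_1,\dots,x_M)\in(\mathbb R^d)^M:\sum_\ell x_\ell=0\}$.

*Assumption 1.* The $f_i$ are real convex functions on a Euclidean space, and $\mathbf X$ is nonempty, compact and convex. We write $C$ for a bound on their subgradients over $\mathbf X$.

*Assumption 2.* $M_v>0$ for all $v$. A class that is never reached can be discarded.

### 3.2 Analysis

We distinguish two situations.

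- **(A)** Every $M_v$ is an integer, and $M_v>1+\alpha(P_v)$ whenever $P_v$ is not a cycle.
- **(B)** For some $v$, either $M_v$ is not an integer or $M_v<1+\alpha(P_v)$.

**Theorem 1.** *Suppose that Assumption 2 holds.*

*(i) Under (A), a balanced coupling exists.*

*(ii) Under (B), there are $\varepsilon,\kappa>0$ with the following property. For every coupling, with probability 1, for all large $j$ there is $k\in[2^j,2^{j+1})$ such that*
$$\|D_{k+n_j}-D_k\|\ge\varepsilon n_j,\qquad n_j=\lfloor\kappa j\rfloor .$$
*In particular, $\limsup_k\|D_k\|/\ln k>0$.*

For irreducible $P$, the least number of chains that can be balanced is therefore $\lceil\alpha(P)\rceil+1$ if $\alpha(P)$ is not an integer. If it is an integer, the least number is $\alpha(P)+1$ or $\alpha(P)+2$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\{x^k\}$ be generated by (1).*

*(i) Under a balanced coupling, the following hold with probability 1. If $\lambda_k\equiv\lambda\in(0,1/2]$, then*
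$$f(x^k)-f^*\le A\lambda\ln\frac1\lambda\qquad\text{for all }k\ge\tau+\lambda^{-2},$$
*where $A$ depends only on $\Delta$, $m$, $C$ and the diameter of $\mathbf X$. If $\lambda_k$ is nonincreasing, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $f(x^k)\to f^*$.*

*(ii) Under (B), let $\mathbf X$ be the unit simplex of $\mathbb R^m$ and $f_i(x)=\frac12\|x-e_i\|^2$. For every coupling and every constant stepsize $\lambda\in(0,1]$, with probability 1,*
$$\limsup_{k\to\infty}f(x^k)\ge f^*+\varepsilon^2/2,$$
*where $\varepsilon$ is given by Theorem 1. For $\lambda_k=1/\ln(k+3)$, we have $\limsup_kf(x^k)>f^*$ with probability 1.*

The proofs rest on three lemmas. The first says that densities can be coupled to have zero sum if they are nearly normal on a large ball and each far point has plenty of mass available to balance it.

**Lemma 1.** *Let $M\ge3$ and $t=M-1$. There is $\eta\in(0,1/4]$ such that the following holds for all sufficiently large $K$. Let $g_1,\dots,g_M$ be probability densities on $\mathbb R^d$ with bounded support and mean zero. Suppose that, for all $k$ and $\ell$,*
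$$|g_\ell(x)-\varphi(x)|\le\eta\varphi(x)\quad\text{if }\|x\|\le K, \tag{6}$$
$$g_k(x)\le\eta^2g_\ell(-x/t)\quad\text{if }\|x\|>K. \tag{7}$$
*Then some probability measure on $\Pi$ has marginal densities $g_1,\dots,g_M$.*

*Proof.* The measure will be the sum of a Gaussian part, a part that removes the tails, and a small signed correction.

*Constants.* Let $\beta=t^{-d-1}$. Choose $K_0>0$ such that $4\varphi(x)\le\beta\varphi(x/t)$ for $\|x\|\ge K_0$. Let $U$ be the uniform distribution on $\Pi\cap B_{K_0}^M$, and let $C_0$ be the constant of Lemma 5 for this radius.

Let $G_1,\dots,G_M$ be independent standard normal vectors with average $\bar G$, and let $\gamma$ be the law of $\big(\sqrt{M/t}\,(G_\ell-\bar G)\big)_\ell$. It has standard normal marginals and a positive continuous density on $\Pi$. Fix $\eta\le\min\{1/4,\beta/2\}$ so small that $4C_0\eta\,U\le\gamma/2$. Then choose $K_1\ge K_0$ such that $2\varphi(x)\le\beta\eta\varphi(x/t)$ for $\|x\|\ge K_1$.

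*The Gaussian part.* Let $\gamma_K$ be the restriction of $\gamma$ to $B_K^M$, and let $\varphi_K\le\varphi$ be its common marginal density. Given one coordinate $x$, the other coordinates under $\gamma$ equal $-x/t$ plus normal noise whose law does not depend on $x$. Hence, for all large $K\ge K_1$, we have $\varphi_K\ge(1-\eta)\varphi$ on $B_{K_1}$. Put
$$\tilde g_\ell=g_\ell-(1-2\eta)\varphi_K .$$
By (6), we have $\eta\varphi\le\tilde g_\ell\le2\varphi$ on $B_K$ and $\tilde g_\ell\le4\eta\varphi$ on $B_{K_1}$. Outside $B_K$ we have $\tilde g_\ell=g_\ell$, so $\tilde g_\ell\ge\eta g_\ell/2$ everywhere. It follows that
$$\tilde g_k(x)\le\beta\,\tilde g_\ell(-x/t)\qquad\text{for }\|x\|>K_0\text{ and all }k,\ell. \tag{8}$$
For $\|x\|\le K_1$ this comes from the choice of $K_0$, and for $K_1<\|x\|\le K$ from the choice of $K_1$. For $\|x\|>K$ it comes from (7) and $2\eta\le\beta$.

*The tails.* Set $q_\ell=0$ outside a ball containing all the supports. Define $q_\ell$ on successive shells, moving inwards by the factor $t$, through
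$$q_\ell(y)=\tilde g_\ell(y)-t^d\,1_{\{t\|y\|>K_0\}}\sum_{k\ne\ell}q_k(-ty). \tag{9}$$
The sum has $t$ terms and $t^{d+1}\beta=1$. So (8) and induction give $0\le q_\ell\le\tilde g_\ell$.

For each $k$, push the measure $q_k(x)1_{\{\|x\|>K_0\}}\,dx$ forward to $\Pi$ by placing $x$ in position $k$ and $-x/t$ in all other positions. Let $\mu$ be the sum of these $M$ measures. By (9), its $\ell$th marginal density is $\tilde g_\ell-u_\ell$, where $u_\ell=q_\ell1_{B_{K_0}}$ satisfies $0\le u_\ell\le4\eta$.

*The correction.* The measure $(1-2\eta)\gamma_K+\mu$ lives on $\Pi$ and has marginals $g_\ell-u_\ell$. Therefore the $u_\ell$ have equal integrals, and $\sum_\ell\int xu_\ell(x)\,dx=0$. Lemma 5 gives a signed measure $\sigma$ with marginals $u_\ell$ and $|\sigma|\le4C_0\eta\,U\le\gamma_K/2$. Thus $(1-2\eta)\gamma_K+\mu+\sigma$ is nonnegative and has the required marginals. ∎

In the next two lemmas, $P$ is irreducible and is not a cycle, and $t=M-1>\alpha=\alpha(P)$. Since $\alpha\ge1$, we have $M\ge3$. For $c\in(0,1]$, write
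$$p_i(y)=\mathbb P_i\big(\|W_n/\sqrt n-y\|\le c\big).$$
The following lemma turns the inequality in (2) into a tail condition like (7), uniformly over moderate and large deviations.

**Lemma 2.** *For every $c\in(0,1]$ and $\epsilon>0$ there is $K'$ such that, for all large $n$ and all states $i,j$,*
$$p_i(y)\le\epsilon\,p_j(z)\qquad\text{whenever }\|y\|\ge K'\text{ and }\|y+tz\|\le M.$$

*Proof.* Let $p_*$ be the smallest positive entry of $P$. By Lemma 4(b), we can choose $V$ such that
$$(1-\alpha/t)\Lambda(\theta)>1+\ln(1/p_*)\qquad\text{for }\|\theta\|=V.$$
On the event defining $p_i(y)$ we have $\|W_n/\sqrt n+tz\|\le M+1$. Apply Markov's inequality to $e^{-\theta\cdot W_n/\alpha}$, and use Lemma 4(a) and $\Lambda(-\theta/\alpha)\le\Lambda(\theta)$. For $\|\theta\|\le V$ this gives
$$p_i(y)\le C_V\exp\Big(n\Lambda(\theta)-\frac t\alpha\sqrt n\,\theta\cdot z+(M+1)\sqrt n\|\theta\|\Big). \tag{10}$$

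We may assume $p_i(y)>0$, and then $p_i(y)\ge p_*^n$. For $n$ large, independently of $y$ and $z$, (10) yields
$$\frac{\theta\cdot z}{\sqrt n}\le\frac\alpha t\Lambda(\theta)+1+\ln\frac1{p_*}<\Lambda(\theta)\qquad\text{for }\|\theta\|=V.$$
The function $\Lambda(\theta)-\theta\cdot z/\sqrt n$ is thus positive on this sphere and zero at the origin. It has a minimizer $\theta$ in the open ball, where $\nabla\Lambda(\theta)=z/\sqrt n$. Fix this $\theta$.

Consider the law $\mathbb Q_{\theta,j}$ of Lemma 4(c). Every centered normal law gives positive mass to the open ball of radius $c$. Lemma 4(c) and compactness of $B_V$ therefore give $q>0$ such that, for all large $n$ and uniformly in $\theta\in B_V$,
$$\mathbb Q_{\theta,j}\big(\|W_n-n\nabla\Lambda(\theta)\|\le c\sqrt n\big)\ge q.$$
Changing the measure back to $\mathbb P_j$, we obtain
$$p_j(z)\ge C_V^{-1}q\exp\big(n\Lambda(\theta)-\sqrt n\,\theta\cdot z-\sqrt n\|\theta\|\big). \tag{11}$$

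Let $\xi=\sqrt n\|\theta\|$. By convexity and Lemma 4(b), there is a constant $a>0$ such that
$$\sqrt n\,\theta\cdot z=n\,\theta\cdot\nabla\Lambda(\theta)\ge n\Lambda(\theta)\ge a\xi^2 .$$
Dividing (10) by (11),
$$\frac{p_i(y)}{p_j(z)}\le\frac{C_V^2}q\exp\big(-(t/\alpha-1)a\xi^2+(M+2)\xi\big).$$
Finally, $\nabla\Lambda$ is Lipschitz on $B_V$ and vanishes at the origin. So $(\|y\|-M)/t\le\|z\|\le a'\xi$ for a constant $a'$. The ratio is therefore at most $\epsilon$ once $\|y\|$ is large enough. ∎

**Lemma 3.** *There are $n$, $c$ and functions $\psi_i$ with $\mathbb E_i\psi_i=0$ such that (4) defines probability laws, and Step 1 of Algorithm 1 is possible for all states $i_\ell$ and all offsets $b_\ell\in B_c$.*

*Proof.* Write $Y=W_n/\sqrt n$, and let $\chi$ apply $\tanh$ to each coordinate. By the central limit theorem in Lemma 4(c), and since $Y$ is bounded in $L^2$, the matrix $J_i=\mathbb E_i[\chi(Y)Y^T]$ converges to a positive multiple of the identity. For large $n$, put
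$$\psi_i=J_i^{-1}\big(\chi(Y)-\mathbb E_i\chi(Y)\big).$$
Then $\mathbb E_i\psi_i=0$, $\mathbb E_i[\psi_iY^T]=I$, and $\|\psi_i\|\le\Psi$ for a constant $\Psi$ independent of $n$. If $c\Psi\le1/2$, then $\mathbb P_i^b$ is a probability law under which $Y$ has mean $b$.

Under $\mathbb P_{i_\ell}^{b_\ell}\otimes\mathrm{Unif}(B_c)$, the vector $Y+b'_\ell-b_\ell$ is bounded and has mean zero. It has a density $g_\ell$ satisfying
$$(1-c\Psi)\frac{p_{i_\ell}(x+b_\ell)}{\operatorname{vol}B_c}\le g_\ell(x)\le(1+c\Psi)\frac{p_{i_\ell}(x+b_\ell)}{\operatorname{vol}B_c}. \tag{12}$$
As $n\to\infty$, the function $p_i(y)/\operatorname{vol}B_c$ converges, uniformly on compact sets, to the average $\bar\varphi(y)$ of $\varphi$ over $y+B_c$. For $b\in B_c$,
$$e^{-2c\|x\|-2c^2}\le\bar\varphi(x+b)/\varphi(x)\le e^{2c\|x\|}. \tag{13}$$

We choose the constants in the following order.

1. Take $\eta$ and $K$ from Lemma 1, with $K$ so large that $4e^{-3r^2/8+3r+2}\le\eta^2$ for $r\ge K$.
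2. Take $c\le\min\{1,1/(2\Psi)\}$ so small that the numbers $(1\pm c\Psi)e^{\pm(2cK+2c^2)}$ lie within $\eta/2$ of $1$.
3. Take $K'\ge K$ from Lemma 2 with $\epsilon=\eta^2/3$.
4. Take $n$ so large that Lemma 2 applies, and that the ratio of $p_i/\operatorname{vol}B_c$ to $\bar\varphi$ lies within $\eta/8$ of $1$ on $B_{K'+2}$ for every $i$.

Now (12) and (13) give (6). For $K<\|x\|\le K'+1$, they give, since $t\ge2$,
$$\frac{g_k(x)}{g_\ell(-x/t)}\le4e^{-3\|x\|^2/8+3\|x\|+2}\le\eta^2.$$
For $\|x\|>K'+1$, apply Lemma 2 with $y=x+b_k$ and $z=-x/t+b_\ell$. By (12), $g_k(x)\le3\epsilon\, g_\ell(-x/t)$. Hence (7) holds.

By Lemma 1, we can draw vectors with densities $g_\ell$ and zero sum. Then draw each pair $(w_\ell,b'_\ell)$ from its conditional law given that $Y+b'_\ell-b_\ell$ equals the $\ell$th of these vectors. The pairs have the required laws and satisfy (5). The measure in Lemma 1 is obtained from the $g_\ell$ by fixed affine operations, so it depends measurably on the offsets. ∎

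We can now prove the theorems.

*Proof of Theorem 1.* **(i)** First let $P$ be irreducible. A cycle has bounded centered visit counts under any coupling, so assume that $P$ is not a cycle and run Algorithm 1.

By Step 1, the new offset $b'_\ell$ is uniform on $B_c$, conditionally on $w_\ell$ and on everything drawn for earlier blocks. In particular, it has mean zero given the whole path of chain $\ell$ so far. The law (4) of the next block is affine in the offset. Given the past of chain $\ell$, that block therefore has law $\mathbb P_i$, where $i$ is the current state. The same is true of the first block, whose offset is zero. So each route is exactly a Markov chain with matrix $P$.

Summing (5) over the blocks shows that, at the end of each block, the sum of the quantities (3) over the $M$ chains equals $-\sqrt n\sum_\ell b_\ell$. Its norm is at most $Mc\sqrt n$. Within a block it changes by a bounded amount, because $n$ is fixed. By (3), $D_k$ is bounded by a constant that does not depend on the initial states.

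For general $P$, let $a_{\ell v}$ be the probability that chain $\ell$ ends in $\mathcal R_v$. This matrix has row sums $1$ and integer column sums $M_v$. By integrality of the transportation polytope, it is the mean of a random $0$–$1$ matrix with the same sums. Use this random matrix to assign exactly $M_v$ chains to each class.

Given the assignment, run the chains independently until time $\tau$, each conditioned to end in its class. From then on, use the construction above in each class. Given the assignment and the absorption times of the other chains, $\tau$ is a stopping time of the conditioned chain $\ell$, and that chain moves according to $P_v$ after absorption. By the strong Markov property, the change at time $\tau$ preserves its conditional law. Averaging over the assignment gives the prescribed law. Since $M\omega=\sum_vM_v\pi^v$, the coupling is balanced.

**(ii)** Fix a class $v$ as in (B), and let $N_v$ be the number of chains that end in it. For $k\ge\tau$, the coordinates of $D_{k+n}-D_k$ in $\mathcal R_v$ sum to $n(N_v-M_v)/M$. This proves the claim, for small $\varepsilon$, on the event $N_v\ne M_v$.

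It remains to treat the event $N_v=M_v$, when $t=M_v-1<\alpha(P_v)$. With $\Lambda$ defined by $P_v$, choose $\theta$ and then $\varepsilon>0$ such that
$$\Lambda(\theta)-\Lambda(-t\theta)>M\|\theta\|\varepsilon. \tag{14}$$
Write $N=2^j$, $n=n_j$ and $S^\ell_k=\sum_{r=k+1}^{k+n}(e_{s_\ell(r)}-\pi^v)$. For $u\in\{\theta,-t\theta\}$, let $\mu_n(u)$ be the mean of $e^{u\cdot S_k^\ell}$ for a stationary chain in $\mathcal R_v$. By Jensen's inequality, $\mu_n(u)\ge1$. By (3) and Lemma 4(a), $\ln\mu_n(u)=n\Lambda(u)+O(1)$.

Condition on $s_\ell(N)=i\in\mathcal R_v$. The variables $G_k=e^{u\cdot S^\ell_k}$ are at most $e^{an}$ for a constant $a$. The conditional mean of $G_k$, given the path of chain $\ell$ up to time $k$, is a function $\bar G(s_\ell(k))$ with stationary mean $\mu_n(u)$. The differences $G_k-\bar G(s_\ell(k))$ are centered, and they are uncorrelated at lags of $n$ or more. By (3), the sum of $\bar G(s_\ell(k))-\mu_n(u)$ over $N$ consecutive times has second moment $O(Ne^{2an})$. Hence
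$$\mathbb E\Big(\frac1N\sum_{k=N}^{2N-1}G_k-\mu_n(u)\Big)^2=O\big(ne^{2an}/N\big).$$
For small $\kappa$ this is summable in $j$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely every chain that ends in $\mathcal R_v$ satisfies, for all large $j$ and both values of $u$,
$$\tfrac12\mu_n(u)\le\frac1N\sum_{k=N}^{2N-1}e^{u\cdot S^\ell_k}\le\tfrac32\mu_n(u). \tag{15}$$
Only the law of each single chain has been used.

Label the chains in $\mathcal R_v$ by $1,\dots,t+1$. Suppose that $N\ge\tau$ and that $\|D_{k+n}-D_k\|<\varepsilon n$ for all $k\in[N,2N)$. Then $\|\sum_{\ell\le t+1}S^\ell_k\|\le M\varepsilon n$. By convexity of the exponential,
$$e^{\theta\cdot S^1_k}\le e^{M\|\theta\|\varepsilon n}\cdot\frac1t\sum_{\ell=2}^{t+1}e^{-t\theta\cdot S^\ell_k},$$
where the average is read as $1$ if $t=0$. Averaging over $k$ and using (15) gives $\mu_n(\theta)\le3e^{M\|\theta\|\varepsilon n}\mu_n(-t\theta)$. For large $j$ this contradicts (14). ∎

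*Proof of Theorem 2.* **(i)** Let the stepsizes be nonincreasing, and fix $y\in\mathbf X$ and $\tau\le j\le k$. The map $F=(f_1,\dots,f_m)$ is Lipschitz on $\mathbf X$ with constant $L=\sqrt m\,C$. Put $\beta_r=\lambda_r(F(x^r)-F(y))$. Nonexpansiveness of the projection and the subgradient inequality give
$$\|x^{r+1}-y\|^2\le\|x^r-y\|^2-2\lambda_r\big(f(x^r)-f(y)\big)-2(D_{r+1}-D_r)\cdot\beta_r+C^2\lambda_r^2 .$$
Summation by parts gives
$$\Big|\sum_{r=j}^k(D_{r+1}-D_r)\cdot\beta_r\Big|\le2\Delta\Big(\|\beta_j\|+\sum_{r=j}^{k-1}\|\beta_{r+1}-\beta_r\|\Big).$$
Since $\|x^{r+1}-x^r\|\le C\lambda_r$,
$$\|\beta_{r+1}-\beta_r\|\le LC\lambda_r^2+L(\lambda_r-\lambda_{r+1})\Big(\|x^j-y\|+C\sum_{u=j}^{r-1}\lambda_u\Big).$$
Sum over $r$, exchanging the order in the double sum. For a constant $C_1$ depending only on $\Delta$, $m$ and $C$, we obtain
$$\|x^{k+1}-y\|^2\le\|x^j-y\|^2-2\sum_{r=j}^k\lambda_r\big(f(x^r)-f(y)\big)+C_1\lambda_j\|x^j-y\|+C_1\sum_{r=j}^k\lambda_r^2 . \tag{16}$$

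For a constant stepsize we use the suffix-average argument of Shamir and Zhang [16]. Let $A_T$ be the average of $f(x^{k-T+1}),\dots,f(x^k)$. If $j=k-T\ge\tau$, then (16) with $y=x^j$ gives $A_{T+1}-f(x^{k-T})\le C_1\lambda/2$. Equivalently, $A_T\le A_{T+1}+C_1\lambda/(2T)$. We sum these inequalities and bound the last average by (16) with $y\in\mathbf X^*$. For $T\le k-\tau$, with $R$ the diameter of $\mathbf X$, this gives
$$f(x^k)-f^*\le\frac{R^2}{2\lambda T}+\frac{C_1R}{2T}+\frac{C_1\lambda}2(2+\ln T).$$
The choice $T=\lceil\lambda^{-2}\rceil$ proves the first claim.

For diminishing stepsizes, fix $\epsilon>0$ and let $d(x)$ be the distance from $x$ to $\mathbf X^*$. By compactness, there is $g>0$ such that $f(x)\ge f^*+g$ whenever $x\in\mathbf X$ and $d(x)\ge\epsilon$. Divide the late iterations into consecutive windows, in each of which the stepsizes sum to a value in $[\epsilon,2\epsilon]$.

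If a window contains an iterate with $d<\epsilon$, then it ends with $d\le(1+2C)\epsilon$. Otherwise, apply (16) with $y$ the projection of $x^j$ onto $\mathbf X^*$. It shows that $d^2$ decreases over the window by at least $2\epsilon g-O(\lambda_j)$, which exceeds $\epsilon g$ for late windows. Windows of the first kind therefore occur infinitely often, and eventually every window ends with $d\le(1+2C)\epsilon$. So $\limsup_kd(x^k)\le(1+4C)\epsilon$. As $\epsilon$ is arbitrary, $f(x^k)\to f^*$.

**(ii)** Put $y^k=x^k-\omega$, so that $f(x^k)-f^*=\|y^k\|^2/2$. Since $\lambda_k\le1$, the projection is inactive, and (1) becomes
$$D_{k+1}-D_k=y^k+(y^{k+1}-y^k)/\lambda_k.$$
Let $H>\limsup_k\|y^k\|$. Sum by parts over the windows given by Theorem 1(ii). For all large $j$ we obtain
$$\varepsilon n_j\le H\big(n_j+2/\lambda_{k+n_j}\big)\qquad\text{for some }k<2^{j+1}.$$
For a constant stepsize, letting $j\to\infty$ gives $H\ge\varepsilon$. For $\lambda_k=1/\ln(k+3)$, we have $1/\lambda_{k+n_j}\le j$ for large $j$, so $H\ge\varepsilon/(1+2/\kappa)$. ∎

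**Remark 1.** Coordinating single steps is generally not enough, however large $M$ is. Let $P$ be irreducible, and suppose that each chain moves according to $P$ given the past of *all* chains. Then the sum of the quantities (3) is a martingale. Its increments are $Z^T(\nu_{k+1}-P^T\nu_k)$, where $\nu_k=\sum_\ell e_{s_\ell(k)}$, and they take finitely many values. If the martingale is bounded, it converges, so $P^T\nu_k$ is eventually an integer vector. For $m\ge2$ and Lebesgue-almost every $P$, no nonzero vector of nonnegative integers has this property.

**Remark 2.** The integrality of $M_v$ also matters for Theorem 1 in the arXiv version of [1], which needs a hypothesis on how the chains are divided among the classes. Take the $2\times2$ identity matrix, one chain with uniform initial distribution, and the functions of Theorem 2(ii). The iterates converge to $e_1$ or $e_2$, whereas the minimizer is $(1/2,1/2)$. Our proofs do not use the theorems of [1].

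## 4 Examples

The threshold can be computed for the two most common randomized schemes.

**Proposition 1.** *Let $P$ be irreducible, with $m\ge2$.*

*(a) If $P_{ii}>0$, then $1+\alpha(P)\ge1/\pi_i$.*

*(b) If all rows of $P$ equal $\pi$, then $1+\alpha(P)=1/\min_i\pi_i$.*

*(c) If $P$ is doubly stochastic and has a positive diagonal entry, then $1+\alpha(P)=m$.*

*Proof.* (a) We have $\Lambda(re_i)\ge r(1-\pi_i)+\ln P_{ii}$ and $\Lambda(-tre_i)\le tr\pi_i$ for $r>0$. Let $r\to\infty$.

(b) Put $t=1/\min_i\pi_i-1$. The matrix $Q=((t+1)\mathbf 1\pi^T-I)/t$ is stochastic and preserves $\pi$. We may assume $\theta\cdot\pi=0$. Then $\Lambda(\theta)=\ln\sum_i\pi_ie^{\theta_i}$ and $Q(-t\theta)=\theta$, so Jensen's inequality gives $\Lambda(\theta)\le\Lambda(-t\theta)$. Part (a) gives the reverse bound.

(c) By Birkhoff's theorem, $P$ is the mean of a random permutation matrix. Start one chain at each agent and apply independent copies of this permutation. Then $D_k\equiv0$ with $M=m$, so $m\ge1+\alpha(P)$ by Theorem 1(ii). Part (a) gives the reverse bound. ∎

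By (b), for every $p\in(1/3,2/3)$, rational or not, three sequences of independent Bernoulli$(p)$ trials can be coupled so that their total number of successes up to time $k$ always stays within a constant of $3pk$. For $0<p<1/3$ this is impossible.

*Many agents may need few chains.* Arrange any number of layers, each with two agents, in a directed ring. The chain moves to the next layer and chooses between its two agents with probabilities in $(1/3,2/3)$ that depend only on that layer. Then $\Lambda$ is the average of the corresponding functions of the layers, so $\alpha(P)<2$ by (b). Three chains suffice for this periodic network, whatever its size.

*Two agents may need many chains.* For $0<a<1$, let
$$P=\begin{bmatrix}a&1-a\\1&0\end{bmatrix},\qquad\pi=\Big(\frac1{2-a},\frac{1-a}{2-a}\Big).$$
At least every second visit is to agent 1, so $\Lambda(-tre_1)\le tr(\pi_1-1/2)$. Also $\Lambda(re_1)\ge r\pi_2+\ln a$. Hence $\alpha(P)\ge2(1-a)/a$.

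A strict violation of the inequality in (2) persists under small changes of $P$. There are therefore $2\times2$ matrices with all entries positive, weights close to $1/2$, and arbitrarily large threshold. Independent sampling with the same weights, on the same graph, needs at most three chains. So the threshold is not determined by the network and the weights.

## 5 Conclusions

The joint law of the chains in MISSA is a design parameter. With enough chains, it can be chosen so that every route is an exact Markov chain while the error bound holds at every late iteration of almost every run. The required number is given by the Perron root inequality (2), and below it no coupling helps.

Two questions remain. The first is the case $M_v=1+\alpha(P_v)$. The proof of Proposition 1(c) shows that balance is sometimes possible there, but we do not know whether it always is. The second is quantitative. Our coupling does not depend on the functions or the stepsizes, so the routes can be drawn in advance, but the proof gives no useful estimate of the block length or of $\Delta$.

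## Appendix A. Preliminary results

The first lemma collects standard facts on exponential tilting, in a form that includes periodic chains.

**Lemma 4.** *Let $P$ be irreducible, let $\zeta_{ij}=h(j)-\bar h(i)$, and let $\mathcal H=\operatorname{span}\{\zeta_{ij}:P_{ij}>0\}$. For each $V>0$ there is a constant $C_V$ such that the following hold.*

*(a) $\Lambda$ is smooth, convex and nonnegative, with $\Lambda(0)=0$. It depends only on the projection of $\theta$ onto $\mathcal H$. For $\|\theta\|\le V$, the mean $\mathbb E_ie^{\theta\cdot W_n}$ is within a factor $C_V$ of $e^{n\Lambda(\theta)}$.*

*(b) If $P$ is a cycle, then $\alpha(P)=0$. Otherwise $\nabla^2\Lambda(0)$ is positive definite on $\mathcal H\ne\{0\}$, and on $\mathcal H$ the function $\Lambda$ lies between two positive multiples of $\min\{\|\theta\|^2,\|\theta\|\}$. In this case $1\le\alpha(P)<\infty$, and the infimum in (2) is attained.*

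*(c) There are laws $\mathbb Q_{\theta,i}$ on paths of length $n$, with $\mathbb Q_{0,i}=\mathbb P_i$, whose densities relative to $\mathbb P_i$ are within a factor $C_V$ of $e^{\theta\cdot W_n-n\Lambda(\theta)}$ for $\|\theta\|\le V$. If $\theta_n\to\theta$, then under $\mathbb Q_{\theta_n,i}$ the vector $(W_n-n\nabla\Lambda(\theta_n))/\sqrt n$ converges in law to $\mathcal N(0,\nabla^2\Lambda(\theta))$.*

*Proof.* By (3), the matrix in (2) is diagonally similar to $[P_{ij}e^{\theta\cdot\zeta_{ij}}]$. The Perron root of the latter is simple. So this root and the normalized positive right eigenvector $r_\theta$ are smooth in $\theta$, and
$$\mathbb E_i\big[e^{\theta\cdot W_n}r_\theta(w_n)\big]=e^{n\Lambda(\theta)}r_\theta(i). \tag{17}$$
This gives the comparison in (a), and hence $\Lambda(\theta)=\lim n^{-1}\ln\mathbb E_ie^{\theta\cdot W_n}$. Convexity follows, and Jensen's inequality gives $\Lambda\ge0$.

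For (c), let $\mathbb Q_{\theta,i}$ have density $e^{\theta\cdot W_n-n\Lambda(\theta)}r_\theta(w_n)/r_\theta(i)$. By (17) and continuity of $r_\theta$, the moment generating function of the normalized vector at $u$ is
$$(1+o(1))\exp\Big(n\Lambda(\theta_n+u/\sqrt n)-n\Lambda(\theta_n)-\sqrt n\,u\cdot\nabla\Lambda(\theta_n)\Big).$$
This tends to $\exp(u^T\nabla^2\Lambda(\theta)u/2)$ for every $u$. Convergence in law and convergence of moments follow.

For (b), a cycle has $\mathcal H=\{0\}$ and $\Lambda\equiv0$. Otherwise some state has two successors, and $\mathcal H\ne\{0\}$ because the rows of $Z$ are distinct. By the above and orthogonality of martingale increments,
$$\nabla^2\Lambda(0)=\lim_{n\to\infty}\frac1n\mathbb E_i[W_nW_n^T]=\sum_{k,j}\pi_kP_{kj}\zeta_{kj}\zeta_{kj}^T,$$
which is positive definite on $\mathcal H$. The bounds on $\Lambda$ follow from Taylor's formula near the origin, and from convexity and boundedness of the $\zeta_{ij}$ away from it. Taylor's formula also gives $\alpha(P)\ge1$. Since $\Lambda(-t\theta)\ge t\Lambda(-\theta)$ for $t\ge1$, the two bounds give $\alpha(P)<\infty$. The infimum is attained by continuity. ∎

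The proof of the last lemma uses a compactness argument familiar from additive regression [17].

**Lemma 5.** *Let $M\ge3$, let $B\subset\mathbb R^d$ be a closed ball of positive radius about the origin, and let $U$ be the uniform distribution on $\Pi\cap B^M$. There is $C_0$ with the following property. Let $u_1,\dots,u_M$ be bounded measurable functions on $B$ with equal integrals and $\sum_\ell\int xu_\ell(x)\,dx=0$. Then there is a signed measure $\sigma$, depending linearly on $(u_\ell)$, with marginal densities $u_\ell$ and $|\sigma|\le C_0\max_\ell\|u_\ell\|_\infty\,U$.*

*Proof.* On $B$, the marginal density $\varpi$ of $U$ is proportional to the $(M-1)$-fold convolution of $1_B$. Since $M\ge3$, it is bounded above and away from zero there, and any two coordinates have a bounded joint density. The operator $Ta(x)=\mathbb E_U[a(x_2)\mid x_1=x]$ therefore has a bounded symmetric kernel relative to $\varpi$. It is compact on $L^2(\varpi)$ and bounded from $L^2(\varpi)$ to $L^\infty$.

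On $L^2(\varpi)^M$, define $(\mathcal Aa)_\ell=a_\ell+\sum_{k\ne\ell}Ta_k$. The measure $\big(\sum_\ell a_\ell(x_\ell)\big)U$ has marginal densities $\varpi\,(\mathcal Aa)_\ell$. The operator $\mathcal A$ is self-adjoint and is a compact perturbation of the identity. Its range is thus the orthogonal complement of its kernel, and it has a bounded inverse on that complement.

We now identify the kernel. Since $\langle\mathcal Aa,a\rangle=\mathbb E_U\big(\sum_\ell a_\ell(x_\ell)\big)^2$, an element of the kernel satisfies $\sum_\ell a_\ell(x_\ell)=0$ almost everywhere on $\Pi\cap B^M$. Differentiate this identity, in the sense of distributions, along $(y,-y,0,\dots,0)$ and then along $(z,0,-z,0,\dots,0)$. Only the first term survives, so $\partial_y\partial_za_1=0$ in the interior of $B$ for all $y,z$. Thus $a_1$ is affine, and by symmetry so is each $a_\ell$. The identity then forces a common linear part, and constant terms that sum to zero.

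The hypotheses say exactly that $(u_\ell/\varpi)_\ell$ is orthogonal to all such elements. Hence the equations $(\mathcal Aa)_\ell=u_\ell/\varpi$ have a solution, linear in $(u_\ell)$, whose $L^2$ norm is at most a constant times $\max_\ell\|u_\ell\|_\infty$. The relation $a_\ell=u_\ell/\varpi-\sum_{k\ne\ell}Ta_k$ gives a bound of the same form in $L^\infty$. Take $\sigma=\big(\sum_\ell a_\ell(x_\ell)\big)U$. ∎

## References

1. R. Massambone, E. F. Costa and E. S. Helou. A Markovian incremental stochastic subgradient algorithm. arXiv:2108.07900, 2021.
2. A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.* 12, 2001.
3. S. Sundhar Ram, A. Nedić and V. V. Veeravalli. Incremental stochastic subgradient algorithms for convex optimization. *SIAM J. Optim.* 20, 2009.
4. B. Johansson, M. Rabi and M. Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM J. Optim.* 20, 2009.
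5. J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. *SIAM J. Optim.* 22, 2012.
6. M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.
7. A. E. Holroyd and J. Propp. Rotor walks and Markov chains. *Contemp. Math.* 520, 2010.
8. R. V. Craiu and X.-L. Meng. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Ann. Statist.* 33, 2005.
9. I. Reid, E. Berger, K. Choromanski and A. Weller. Repelling random walks. *ICLR*, 2024.
10. R. Farell. How should parallel Langevin chains share noise? arXiv:2611.19784, 2026.
11. O. Angel, A. E. Holroyd, J. Martin, D. B. Wilson and P. Winkler. Avoidance coupling. *Electron. Commun. Probab.* 18, 2013.
12. F. Merlevède and E. Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electron. J. Probab.* 20, 2015.
13. E. Bashtova and A. Shashkin. Strong Gaussian approximation for cumulative processes. arXiv:2006.09583, 2020.
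14. B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.* 41, 2016.
15. P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.
16. O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
17. L. Breiman and J. H. Friedman. Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80, 1985.
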